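# Exact memory capacity of reservoir recurrent neural networks from sparse to full readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory of a reservoir computer depends on how many of its $N$ neurons are read out. For a noisy nonlinear random recurrent neural network (RNN), Takasu and Aoyagi used the cavity method to obtain a series for the memory capacity. Their theory allows at most $L=O(\sqrt N)$ readout neurons, and the series diverges beyond a threshold. We determine the limiting memory function, with proof, for every readout density up to $L=N$ and every value of the total input power reaching the readout. It is given by a scalar recursion. The resummed series turns out to be exact for all $L=o(N)$, and a different law holds when $L$ is proportional to $N$. In that regime the memory capacity of a nonlinear reservoir grows superlinearly in $L$ for weak inputs, and we compute the input strength at which its initial growth changes from superlinear to sublinear. The results hold at every recurrent gain when the network size tends to infinity before the washout time. Under an explicit stability condition they also hold for infinite-time averages.

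## I. Introduction

In reservoir computing, a fixed recurrent network is driven by a signal and only a linear readout is trained. The memory capacity measures how much of the input history this readout can recover [1,2]. Each readout connection has a cost, so it matters how the capacity depends on the number $L$ of neurons that are read.

Mean-field theories answer this question for $L=O(1)$ by neglecting correlations between neurons [3–5]. Takasu and Aoyagi [6] included the correlations through a Neumann expansion of the inverse covariance matrix, evaluated term by term with the dynamical cavity method. Their formula explains why the capacity grows sublinearly in $L$. The derivation is nonrigorous, it is confined to $L\propto N^c$ with $c\le1/2$, and its series has a finite radius of convergence.

More is known for linear networks with $L=N$. Closed memory functions exist for orthogonal weights [7], the Fisher memory curve obeys a sum rule [8], and random matrix methods describe the readout error [9]. For Gaussian weights, the recent study [10] evaluates the memory function numerically, and Zavatone-Veth [11] has found a functional equation for the covariance spectrum. For nonlinear networks, Shen and Hu [12] proposed that the covariance equals that of a suitable noisy linear network. Clark [13] and Wakhloo [14] derived this equivalence by cavity and diagrammatic methods.

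Here we determine the memory function of the nonlinear network throughout the range $1\ll L\le N$. Two kinds of neuronal correlation play different roles. Those caused by the common input have low rank and make the capacity sublinear. Those caused by the recurrent weights have no limiting effect until $L$ is proportional to $N$, and they can then make the capacity superlinear.

## II. Model setup

We use the network of Ref. [6],
$$
x(t)=J\phi(x(t-1))+u\,s(t)+\xi(t),\qquad x(t)\in\mathbb R^N. \tag{1}
$$
The variables $J_{ij}\sim\mathcal N(0,g^2/N)$, $u_i\sim\mathcal N(0,1)$, $s(t)\sim\mathcal N(0,\sigma_s^2)$ and $\xi_i(t)\sim\mathcal N(0,\sigma_n^2)$ are independent. The gain $g>0$ and the noise level $\sigma_n>0$ are fixed. The activation $\phi$ is odd and $C^2$, with $0<\phi'\le1$ and $\phi''$ bounded. Examples are $\tanh$, the error function of Ref. [6], and $\phi(x)=x$. The readout sees $Px(t)$, where the $L\times N$ matrix $P$ selects the first $L$ coordinates.

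Fix a solution $K$ of the mean-field equation
$$
K=\sigma_n^2+g^2\langle\phi(x)^2\rangle_*, \tag{2}
$$
where $\langle\cdot\rangle_*$ averages over $x\sim\mathcal N(0,K)$. A solution exists, for instance, if $\phi$ is bounded or $g<1$. Define
$$
a=\langle\phi'\rangle_*,\qquad q=g^2a^2,\qquad \lambda=\frac{\langle(\phi(x)-ax)^2\rangle_*}{a^2},\qquad \kappa=\sigma_n^2+\lambda. \tag{3}
$$
The constant $\lambda$ vanishes exactly when $\phi$ is linear. Integration by parts gives $\langle\phi^2\rangle_*=a^2(K+\lambda)$, so
$$
K=\sigma_n^2+q(K+\lambda),\qquad 0<q<1,\qquad K+\lambda=\frac{\kappa}{1-q}. \tag{4}
$$

## III. Memory capacity

The memory function and the memory capacity are
$$
M_d=1-\frac{\min_w\langle(w^\top Px(t)-s(t-d))^2\rangle}{\sigma_s^2},\qquad MC=\sum_{d\ge0}M_d. \tag{5}
$$
Angular brackets denote an average at fixed weights $(J,u)$, and square brackets denote the average over the weights. We consider two meanings of the angular brackets.

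* **Trial averages.** The network starts from an independent state $x(0)\sim\mathcal N(0,KI)$ and is read after a washout of $t\ge1$ steps. We average over the initial state, the input and the noise. Here $M_d=0$ for $d\ge t$.
* **Time averages.** We average along one infinitely long trajectory.

For $L=\alpha\sqrt N$ and $\sigma_s^2=\tilde\sigma_s^2/\sqrt N$, the result of Ref. [6] is, in our notation,
$$
MC\to\sum_{d\ge0}\sum_{n\ge0}(-1)^n\left(\frac{bq^d}{K}\right)^{n+1},\qquad b=\alpha\tilde\sigma_s^2. \tag{6}
$$
This series diverges for $b\ge K$. It is easily resummed, but the expansion behind it does not show that the resummed expression remains correct.

## IV. Exact solution for memory capacity

We assume only that, as $N\to\infty$,
$$
L\to\infty,\qquad L/N\to\rho\in[0,1],\qquad L\sigma_s^2\to b\in(0,\infty). \tag{7}
$$

**Theorem 1.** *For each $\rho\in[0,1]$, the equations*
$$
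h_d=q\,h_{d-1}\Big(1-\rho\kappa\sum_{j\ge d}h_j\Big)\quad(d\ge1),\qquad \sigma_n^2h_0+\kappa\sum_{j\ge1}h_j=1 \tag{8}
$$
*have exactly one nonnegative solution. Assume (7), and put*
$$
M_d^\infty=\frac{bh_d}{1+bh_d},\qquad \Delta=\sum_{d\ge0}|M_d-M_d^\infty|. \tag{9}
$$

*(a) For trial averages, at every gain $g$,*
$$\lim_{t\to\infty}\lim_{N\to\infty}[\Delta]=0.$$

*(b) Suppose that*
$$
4g^2\omega<1,\qquad \omega=\sup_{m\in\mathbb R}\mathbb E_{z\sim\mathcal N(0,1)}\,\phi'(m+\sigma_nz)^2, \tag{10}
$$
*or that $\phi(x)=x$ and $g<1$. Then the time averages exist with probability tending to one, and $\Delta\to0$ in probability.*

*In both cases $MC$ converges, in the same sense, to $MC^\infty=\sum_dM_d^\infty$.*

Part (a) includes the chaotic regime. Condition (10) holds at every noise level if $g<1/2$. For $\tanh$ it also holds at every gain if $\sigma_n\ge2.2g^2$, because $\omega\le4/(3\sqrt{2\pi}\sigma_n)$.

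Solving Eq. (8) is a one-dimensional problem. The normalization expresses each tail sum through the preceding terms, so $h_0$ determines the whole sequence.

**Corollary 1.** *If $L=o(N)$, then for every $b>0$,*
$$
M_d^\infty=\frac{bq^d}{K+bq^d}. \tag{11}
$$
*If $\rho>0$, then $M_0^\infty>b/(K+b)$, so Eq. (11) fails.*

Equation (11) is the sum of the inner series in Eq. (6). Thus the limits $b<K$ and $L=O(\sqrt N)$ belong to the expansion, and the formula itself holds exactly on the range $L=o(N)$.

The proof has three steps. Write $A=aJ$.

First, we compare the network with its undriven copy. To a linear readout, the input $s(t-d)$ appears along the single direction $PA^du$.

Second, the undriven covariance may be replaced by
$$
\Sigma_t=\sum_{k=0}^t\gamma_kA^k(A^k)^\top,\qquad \gamma_0=\sigma_n^2,\quad \gamma_k=\kappa\ \ (0<k<t),\quad \gamma_t=\frac{\kappa}{1-q}. \tag{12}
$$
This is a discrete-time form of the linear equivalence of Refs. [12–14]. We claim no novelty for it, and prove the version we need in Appendix A.

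Third, we compute the signal-to-noise matrix of the directions $PA^du$. For a covariance $C$, it is governed by
$$
H_{de}(C)=\frac1L\operatorname{tr}\big\{(PA^d)^\top(PCP^\top)^{-1}PA^e\big\}. \tag{13}
$$
Its diagonal is the Fisher memory curve [8] of a partially observed linear network. We show that $H(\Sigma_t)$ becomes diagonal and that its entries satisfy a closed recursion. This step combines free integration by parts with phase symmetry, as Ref. [11] does for the covariance spectrum. Appendix B contains the first and third steps and completes the proofs.

## V. Recurrent correlations can reverse the sublinear scaling

We now fix the input at $\sigma_s^2=\beta/N$ and vary the readout fraction $\rho$, so that $b=\beta\rho$. Reference [6] measures sublinearity by the ratio $MC(L)/(L\,MC(1))$ and evaluates its denominator as $b/(K(1-q))$. With that normalization, the limiting ratio is
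$$
r(\rho,\beta)=K(1-q)\sum_{d\ge0}\frac{h_d}{1+\beta\rho h_d}. \tag{14}
$$
By Eq. (15) below, $r\to1$ as $\rho\to0$. Hence $r$ compares the capacity with the linear extrapolation of its initial growth.

**Theorem 2.** *Let $0<\rho\le1$.*

*(a) If $\phi$ is linear, then $r<1$ for all $\beta>0$.*

*(b) If $\phi$ is nonlinear, there is a unique $\beta_*(\rho)\in(0,\infty)$ such that $r>1$ for $\beta<\beta_*(\rho)$ and $r<1$ for $\beta>\beta_*(\rho)$.*

*(c) At fixed $\beta$, as $\rho\to0$,*
$$
r(\rho,\beta)=1+\frac{\beta_c-\beta}{K(1+q)}\,\rho+O(\rho^2),\qquad \beta_c=\frac{\lambda(K-\sigma_n^2)^2}{\kappa K}. \tag{15}
$$
*In particular, $\beta_*(\rho)\to\beta_c$ for nonlinear $\phi$.*

*(d) For $\phi=\tanh$ and $g>1$, there is $c_g>0$ such that $r(1,0)\ge c_g/\sigma_n$ for all $\sigma_n\le1$.*

The proof is in Appendix C. It rests on a sum rule that follows from Eq. (8):
$$
\sum_{d\ge0}h_d=\frac{1+\lambda h_0}{\kappa}. \tag{16}
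$$
A dense readout can use correlations to cancel part of the recurrent fluctuations, so $h_0$ increases with $\rho$. In a linear network, the losses at longer lags offset this gain exactly. That extends the sum rule of Ref. [8] to partial readouts. In a nonlinear network a net gain remains, and part (d) shows that it can be arbitrarily large.

The net gain comes from the most recent input, $d=0$. The normalization in Eq. (8) makes $\sum_{d\ge1}h_d$ decrease with $\rho$. The capacity restricted to $d\ge1$ therefore stays below its linear extrapolation at every readout density.

## VI. Discussion

Theorem 1 describes sparse and dense readouts with one recursion. In the limit, the reservoir behaves under linear decoding like a set of uncorrelated channels, one per lag, with signal-to-noise ratios $bh_d$. Correlations induced by the input produce the denominator in Eq. (9). Recurrent correlations produce the term proportional to $\rho$ in Eq. (8). The link between correlation and sublinearity found in Ref. [6] concerns the first kind, and the second kind can outweigh it.

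The results have limitations. Outside the hypotheses of Theorem 1(b), we have not proved that the limits $N\to\infty$ and $t\to\infty$ can be exchanged. We need $\sigma_n>0$ to control the inverse covariance, and we give no rate of convergence in $N$. Inputs of order one and activations that are not odd also lie outside the theorem.

## Appendix A: STATISTICS OF THE UNDRIVEN RESERVOIR

We write $\sigma=\sigma_n$ and $\mathbb E=[\langle\cdot\rangle]$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Put $\tau_N=N^{-1}\operatorname{tr}$ and $\|B\|_2^2=\tau_N(BB^\top)$. Constants $c$ do not depend on $N$.

### 1. Tools

We use three standard results.

**(F1) Norm bound** [15]. For $\epsilon>0$, $\Pr\{\|J\|>g(2+\epsilon)\}\le e^{-N\epsilon^2/2}$. For quantities bounded by a fixed polynomial in $\|J\|$, convergence in probability therefore implies convergence in mean square.

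**(F2) Asymptotic freeness** [16]. Take finitely many deterministic diagonal matrices with uniformly bounded entries and a convergent joint empirical distribution. Then $\tau_N$ of every word in these matrices, $A$ and $A^\top$ converges in probability. The limit is the trace $\tau$ of the corresponding word in which $A$ becomes a circular element $\mathsf a$ of variance $q$, free from the limits of the diagonal matrices.

We have $\|\mathsf a\|=2\sqrt q$ and $\tau(\mathsf a^k\mathsf a^{*l})=\delta_{kl}q^k$. A word has trace zero unless it contains $\mathsf a$ and $\mathsf a^*$ equally often, which we call phase symmetry. For every word $F$, the free Wick rule gives
$$
\tau(\mathsf aF)=q\sum_{F=F_1\mathsf a^*F_2}\tau(F_1)\tau(F_2). \tag{A1}
$$

**(F3) Gaussian covariance identity** [17]. Let $f$ be a $C^1$ vector-valued map with bounded Jacobian $\nabla f$. Let $z,z'$ be independent standard Gaussian vectors, and put $z_\theta=\theta z+\sqrt{1-\theta^2}z'$. Then
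$$
\operatorname{Cov}f(z)=\int_0^1\mathbb E\,\nabla f(z)\nabla f(z_\theta)^\top\,d\theta.
$$

The next lemma transfers estimates on the whole network to a readout of any size.

**Lemma A1.** *If the law of a random $N\times N$ matrix $B$ is invariant under conjugation by permutations, then*
$$
\mathbb E\,L^{-1}\|PB\|_F^2=\mathbb E\|B\|_2^2,\qquad
\mathbb E\big|L^{-1}\operatorname{tr}PBP^\top-\tau_NB\big|^2\le L^{-1}\mathbb E\|B\|^2. \tag{A2}
$$
*If $B$ is symmetric and its law is invariant under all orthogonal conjugations, then*
$$
\begin{aligned}
\mathbb E\|\operatorname{diag}B-(\tau_NB)I\|_2^2&\le\frac2N\,\mathbb E\|B\|^2,\\
\mathbb E\,L^{-1}\|PBP^\top-(\tau_NB)I\|_F^2&\le\frac{L+2}N\,\mathbb E\|B\|^2.
\end{aligned} \tag{A3}
$$

*Proof.* All rows have the same expected squared norm, which gives the identity in (A2). The inequality is the variance bound for sampling $L$ diagonal entries without replacement.

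For a uniform unit vector $o$ and fixed symmetric $B$, the variable $o^\top Bo$ has mean $\tau_NB$ and variance at most $2\|B\|^2/N$. This bounds the diagonal terms in (A3). The other entries satisfy $\mathbb EB_{12}^2\le\mathbb E\|B\|^2/(N-1)$, and $(L-1)/(N-1)\le L/N$. ∎

### 2. Single-neuron statistics

Let $y$ solve Eq. (1) with $s\equiv0$ and $y(0)\sim\mathcal N(0,KI)$, up to a fixed time $t$.

We consider finitely many replicas $y^\mu$ that share $J$. For a positive definite correlation matrix $\Theta$, take $(y_i^\mu(0))_\mu\sim\mathcal N(0,K\Theta)$ and $(\xi_i^\mu(k))_\mu\sim\mathcal N(0,\sigma^2\Theta)$, independently over neurons and times.

The associated mean-field process consists of independent centered Gaussian vectors $Y(0),Y(1),\dots$, with components indexed by $\mu$, such that
$$
\operatorname{Cov}Y(0)=K\Theta,\qquad \operatorname{Cov}Y(k+1)=\sigma^2\Theta+g^2\,\mathbb E\,\phi(Y(k))\phi(Y(k))^\top. \tag{A4}
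$$
Every component has variance $K$. If $\Theta$ is block diagonal, the blocks of $Y$ are independent, because $\phi$ is odd.

Put $D_k^\mu=\operatorname{diag}\phi'(y^\mu(k))$. Define $\hat D_k^\mu$ in the same way from $N$ independent copies of $Y$ that are independent of $J$.

**Lemma A2.** *We have $\mathbb E|y^\mu(k)|^2/N\to K$. The normalized trace of any word in $J$, $J^\top$ and the $D_k^\mu$ converges in mean square to a constant. The same word with $\hat D_k^\mu$ in place of $D_k^\mu$ has the same limit.*

This is a case of Yang's free independence principle [18]. We give a proof by Gaussian conditioning [19].

*Proof.* List the vectors $\phi(y^\mu(k))$, $k<t$, in order of increasing $k$, as $\psi_1,\dots,\psi_m$. Let $\mathcal F_l$ be generated by all initial states, all noise vectors and $J\psi_1,\dots,J\psi_l$. Then $\psi_{l+1}$ is $\mathcal F_l$-measurable. Let $\Pi_l$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_l$.

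The restrictions of $J$ to orthogonal subspaces are independent. By induction, given $\mathcal F_l$, the matrix $J(I-\Pi_l)$ has the law of $J'(I-\Pi_l)$, where $J'$ is an independent copy of $J$. Thus
$$
J\psi_{l+1}=J\Pi_l\psi_{l+1}+gN^{-1/2}\,|(I-\Pi_l)\psi_{l+1}|\,z_{l+1}, \tag{A5}
$$
with $z_{l+1}$ standard Gaussian and independent of $\mathcal F_l$.

We claim that each $J\psi_l$ is a deterministic linear combination of $z_1,\dots,z_l$, up to an error of norm $o(\sqrt N)$ in probability, and that the entries of these combinations have covariances $g^2\lim\psi_j^\top\psi_l/N$.

Suppose this holds up to $l$. Since $\phi$ is Lipschitz, $\psi_1,\dots,\psi_{l+1}$ are then, up to such errors, images under $\phi$ of jointly Gaussian vectors that are i.i.d. over neurons. These Gaussians have the covariances of $Y$. At equal times this is (A4). At different times the covariance is zero if one time is $0$. Otherwise it is $g^2\,\mathbb E\,\phi(Y^\mu(k))\phi(Y^{\mu'}(k'))$ for the preceding times $k\ne k'$, which vanishes by independence and oddness.

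By the law of large numbers, the normalized Gram matrix of $\psi_1,\dots,\psi_{l+1}$ converges. Its limit is nonsingular, because $Y$ has a positive density and $\phi$ is not constant. Hence the coefficients in (A5) converge, and the claim holds for $l+1$.

It follows that the empirical distribution of the trajectories converges in probability to the law of $Y$, together with its second moments. All moments of $|y^\mu(k)|/\sqrt N$ are bounded by (F1), which gives the first assertion.

Finally, $\tilde J=J(I-\Pi_m)+J'\Pi_m$ has the law of $J$ and is independent of $\mathcal F_m$, hence of all the $D_k^\mu$. Since $J-\tilde J$ has rank at most $m$, replacing $J$ by $\tilde J$ changes the normalized trace of a word by $O(1/N)$ in mean square. Apply (F2) conditionally on $\mathcal F_m$, along subsequences on which the empirical distributions converge almost surely. The limit depends only on the law of $Y$, so it is the same for the $\hat D_k^\mu$. ∎

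### 3. Response and neuronal correlations

Define the response matrices
$$
V_0=I,\qquad V_d=JD_{t-1}JD_{t-2}\cdots JD_{t-d}.
$$
Let $V_d'$ be the same matrix for a replica with independent initial state and noise. Put $C_y=\langle y(t)y(t)^\top\rangle$.

**Lemma A3.** *For fixed $d<t$,*
$$
\tau_N\{(V_d'-A^d)(V_d-A^d)^\top\}\to0\quad\text{in probability}, \tag{A6}
$$
*and*
$$
\mathbb E\|C_y-\Sigma_t\|_2^2\to0. \tag{A7}
$$

*Proof.* A hat indicates that $D$ has been replaced by $\hat D$. Different times are then independent, so $\langle\hat V_d\rangle=A^d$. With $\Theta=I$, the hatted version of the trace in (A6) has mean zero. Its limiting constant is therefore zero, and Lemma A2 gives (A6).

For fixed $J$, $y(k)$ is an odd function of the standard Gaussian vector $(y(0)/\sqrt K,\xi(1)/\sigma,\dots,\xi(k)/\sigma)$, so it has mean zero. By (F3) and the chain rule,
$$
\langle y(k)y(k)^\top\rangle=\int_0^1\langle\Gamma_k^\theta\rangle\,d\theta,\qquad
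\Gamma_0^\theta=KI,\qquad \Gamma_{k+1}^\theta=JD_k^1\Gamma_k^\theta D_k^2J^\top+\sigma^2I,
$$
where replicas 1 and 2 have $\Theta_{12}=\theta$.

Fix $\theta<1$ and let $\nu_k(\theta)=\operatorname{Cov}(\phi'(Y^1(k)),\phi'(Y^2(k)))$. Independence over times and neurons gives
$$
\langle\hat\Gamma_{k+1}^\theta\rangle=A\langle\hat\Gamma_k^\theta\rangle A^\top+\nu_k(\theta)\,J\big(\operatorname{diag}\langle\hat\Gamma_k^\theta\rangle\big)J^\top+\sigma^2I.
$$
Define $\Lambda_0^\theta=KI$ and
$$
\Lambda_{k+1}^\theta=A\Lambda_k^\theta A^\top+\ell_k(\theta)AA^\top+\sigma^2I,\qquad
\ell_k(\theta)=a^{-2}\nu_k(\theta)\lim_N\tau_N\Lambda_k^\theta. \tag{A8}
$$
Each $\Lambda_k^\theta$ is a linear combination of the matrices $A^j(A^j)^\top$. Its coefficients are deterministic, and bounded and continuous in $\theta$. By (A3), its diagonal is asymptotically scalar in $\|\cdot\|_2$. Subtracting the two recursions and using induction gives $\mathbb E\|\langle\hat\Gamma_k^\theta\rangle-\Lambda_k^\theta\|_2^2\to0$.

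To remove the hats, build $\Gamma_k^{\theta\prime}$ from an independent second pair of replicas. Then
$$
\mathbb E\|\langle\Gamma_k^\theta\rangle-\Lambda_k^\theta\|_2^2=\mathbb E\,\tau_N\{(\Gamma_k^\theta-\Lambda_k^\theta)(\Gamma_k^{\theta\prime}-\Lambda_k^\theta)^\top\}.
$$
By Lemma A2 with four replicas, the right side has the same limit as its hatted version, which is zero.

Dominated convergence in $\theta$ now gives $\mathbb E\|\langle y(k)y(k)^\top\rangle-\Lambda_k\|_2^2\to0$, where $\Lambda_k=\int_0^1\Lambda_k^\theta\,d\theta$. These matrices obey the recursion (A8) with the scalars $\ell_k=\int_0^1\ell_k(\theta)\,d\theta$.

The first assertion of Lemma A2 shows that $\tau_N\Lambda_k\to K$ for every $k$. Taking limiting traces in the recursion gives $K=qK+q\ell_k+\sigma^2$. Thus $\ell_k=\lambda$ by Eq. (4), and iteration gives $\Lambda_t=\Sigma_t$. ∎

## Appendix B: DERIVATION OF THE MEMORY FUNCTION

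### 1. Reduction to the signal-to-noise matrix

Put $\zeta_d=s(t-d)/\sigma_s$. For a random vector $X\in\mathbb R^L$, write $M_d(X)=1-\min_w\langle(\zeta_d-w^\top X)^2\rangle$.

**Lemma B1.** *Suppose that $\langle XX^\top\rangle\succeq\sigma^2I$, that $\langle X'X'^\top\rangle\succeq\sigma^2I$, and that $\|\langle(X-X')(X-X')^\top\rangle\|\le\epsilon^2$. Then $|M_d(X)-M_d(X')|\le2\epsilon/\sigma$.*

*Proof.* An optimal weight for $X$ satisfies $\sigma^2|w|^2\le\langle(w^\top X)^2\rangle\le1$. Using it for $X'$ increases the root mean square error by at most $\epsilon/\sigma$. The same holds with the roles exchanged, and both optimal errors are at most one. ∎

The lower bound $\sigma^2I$ holds for every readout vector below, because each contains the fresh noise $P\xi(t)$.

**Lemma B2.** *Fix $n$ and assume (7). Let $y$ be an undriven solution on the times $t-n,\dots,t$, with finite second moments. Suppose that $(J,y)$ is independent of $(u,s)$ and that its law is invariant under relabeling neurons. Let $x$ be the driven solution with the same noise and $x(t-n)=y(t-n)$.*

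*If (A6) holds and $H_{de}(C_y)\to\delta_{de}\eta_d$ in probability for all $d,e<n$, then, in probability,*
$$M_d(Px(t))\to\frac{b\eta_d}{1+b\eta_d}\qquad(d<n).$$

*Proof.* *Linearization in the input.* Write $x=y+\delta+\varepsilon$, where $\delta(t-n)=0$ and $\delta(k+1)=JD_k\delta(k)+us(k+1)$. Then
$$\delta(t)=\sigma_s\sum_{d<n}\zeta_dV_du.$$
The Lipschitz bound on $\phi$ and Taylor's theorem give
$$
|\varepsilon(k+1)|\le\|J\|\Big\{|\varepsilon(k)|+c\Big(\sum_i\delta_i(k)^4\Big)^{1/2}\Big\}.
$$
Given everything except $u$, each $\delta_i(k)$ is a centered Gaussian with standard deviation at most $\sum_{d<n}|s(k-d)|\,\|J\|^d$. Hence $\mathbb E|\varepsilon(t)|^2\le cN\sigma_s^4$. By permutation invariance,
$$
\mathbb E|P\varepsilon(t)|^2\le cL\sigma_s^4\to0. \tag{B1}
$$

*Fluctuations of the response.* For a matrix $B$ independent of $u$ and of rank at most $L$,
$$
\mathbb E_u\,u^\top Bu=\operatorname{tr}B,\qquad \operatorname{Var}_u(u^\top Bu)\le2L\|B\|^2. \tag{B2}
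$$
Put $f_d=\sigma_sP(V_d-A^d)u$. This vector need not be small, but we show that its second moment is small in every direction. Let $f_d'$ be its replica and let $B=(V_d-A^d)^\top P^\top P(V_d'-A^d)$. Then
$$
\mathbb E\|\langle f_df_d^\top\rangle\|_F^2=\mathbb E(f_d^\top f_d')^2\le\sigma_s^4\,\mathbb E\{(\operatorname{tr}B)^2+2L\|B\|^2\}\to0. \tag{B3}
$$
Here we used $\sigma_s^4=O(L^{-2})$, and $L^{-1}\operatorname{tr}B\to0$ in mean square by (A2) and (A6).

Now let $v_d=\sigma_sPA^du$ and $X=Py(t)+\sum_{d<n}\zeta_dv_d$. We have
$$Px(t)-X=\sum_{d<n}\zeta_df_d+P\varepsilon(t).$$
At fixed weights, the $\zeta_d$ are orthonormal and independent of the $f_d$. So (B1), (B3) and Lemma B1 give $M_d(Px(t))-M_d(X)\to0$ in probability.

*Inversion of the low-rank part.* We have $\langle\zeta_dX\rangle=v_d$ and $\langle XX^\top\rangle=PC_yP^\top+\sum_dv_dv_d^\top$. The Woodbury identity gives
$$
M_d(X)=\{Q(I+Q)^{-1}\}_{dd},\qquad Q_{de}=v_d^\top(PC_yP^\top)^{-1}v_e.
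$$
The matrix $C_y$ does not depend on $u$. By (B2), $Q_{de}-bH_{de}(C_y)\to0$ in probability. The lemma follows by continuity. ∎

### 2. Recursion over time lags

**Lemma B3.** *For fixed $t$ and $d,e\le t$, $H_{de}(\Sigma_t)\to\delta_{de}h_d^{(t)}$ in probability. The constants $h_d^{(t)}$ are nonnegative and satisfy*
$$
h_d^{(t)}=q\,h_{d-1}^{(t)}\Big(1-\rho\sum_{k=d}^t\gamma_kh_k^{(t)}\Big)\quad(1\le d\le t),\qquad \sum_{k=0}^t\gamma_kh_k^{(t)}=1. \tag{B4}
$$

*Proof.* Suppose first that $\rho=0$. Equation (4) gives $\tau_N\Sigma_t\to\sum_k\gamma_kq^k=K$. By (A3), $L^{-1}\|P\Sigma_tP^\top-KI\|_F^2\to0$.

For $C,C'\succeq\sigma^2I$, the resolvent identity gives
$$
|H_{de}(C)-H_{de}(C')|\le\sigma^{-4}\|A\|^{d+e}\,L^{-1}\|P(C-C')P^\top\|_{\rm tr}. \tag{B5}
$$
Also $L^{-1}\|\cdot\|_{\rm tr}\le L^{-1/2}\|\cdot\|_F$ on $L\times L$ matrices. We may therefore replace $\Sigma_t$ by $KI$. Then (A2) and (F2) give the limit $\delta_{de}q^d/K$, which satisfies (B4).

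Now let $\rho>0$. Apply (F2) to the diagonal matrix $P^\top P$, whose limit is a projection $\mathsf p$ of trace $\rho$. Put $\mathsf C=\sum_k\gamma_k\mathsf a^k\mathsf a^{*k}$, and let $\mathsf G$ be the inverse of $\mathsf{pCp}$ on the range of $\mathsf p$. For a large constant $R$,
$$
\mathsf G=R^{-1}\sum_{j\ge0}\mathsf p\,(\mathsf p-\mathsf{pCp}/R)^j. \tag{B6}
$$
This series converges geometrically in norm, because $\sigma^2\le\mathsf C\le R$. On the event $\|J\|\le3g$, the corresponding series for $P^\top(P\Sigma_tP^\top)^{-1}P$ converges uniformly in $N$. Therefore
$$
H_{de}(\Sigma_t)\to\rho^{-1}\tau(\mathsf a^{*d}\mathsf G\mathsf a^e).
$$
Every word in (B6) contains $\mathsf a$ and $\mathsf a^*$ equally often. By phase symmetry, the limit vanishes for $d\ne e$.

Put $m_d=\tau(\mathsf a^{*d}\mathsf G\mathsf a^d)\ge0$. Then
$$\sum_k\gamma_km_k=\tau(\mathsf{GC})=\rho.$$

For $d\ge1$, cyclicity gives $m_d=\tau(\mathsf aF)$ with $F=\mathsf a^{*d}\mathsf G\mathsf a^{d-1}$. We apply (A1) term by term in (B6). The resulting series converges absolutely, since splitting the $j$th power costs only a factor of order $j$. There are two kinds of terms.

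* A letter $\mathsf a^*$ in the prefix of $F$ contributes $\tau(\mathsf a^{*j})\,\tau(\mathsf a^{*(d-1-j)}\mathsf G\mathsf a^{d-1})$. Only $j=0$ survives, and it gives $m_{d-1}$.
* Every other letter $\mathsf a^*$ lies in a factor $\mathsf C$ of (B6). Summing the geometric series on both sides of that factor replaces $\mathsf G$ by $-\mathsf{GCG}$, with the split made inside the middle $\mathsf C$.

Splitting $\mathsf a^k\mathsf a^{*k}$ as $(\mathsf a^k\mathsf a^{*j})\,\mathsf a^*\,(\mathsf a^{*(k-1-j)})$, we obtain
$$
\frac{m_d}{q}=m_{d-1}-\sum_{k=1}^t\gamma_k\sum_{j=0}^{k-1}
\tau(\mathsf a^{*d}\mathsf G\mathsf a^k\mathsf a^{*j})\;\tau(\mathsf a^{*(k-1-j)}\mathsf G\mathsf a^{d-1}).
$$
The last trace vanishes unless $j=k-d$, which requires $k\ge d$. In that case the two traces equal $m_k$ and $m_{d-1}$. Hence
$$
m_d=q\,m_{d-1}\Big(1-\sum_{k=d}^t\gamma_km_k\Big),
$$
and $h_d^{(t)}=m_d/\rho$ satisfies (B4). ∎

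### 3. Proof of Theorem 1(a) and Corollary 1

**Lemma B4.** *Equation (8) has a unique nonnegative solution, and $h_d^{(t)}\to h_d$ as $t\to\infty$. Both $h_d^{(t)}$ and $h_d$ are at most $q^d/\sigma^2$. The value $h_0$ is strictly increasing in $\rho$.*

*Proof.* In both systems, the normalization gives $h_0\le\sigma^{-2}$ and puts the factor in parentheses in $[0,1]$. This proves the bounds. By dominated convergence, every pointwise subsequential limit of $h^{(t)}$ solves (8). In particular, a solution exists.

For any nonnegative solution, put $U_d=\kappa\sum_{j\ge d}h_j\in[0,1]$ for $d\ge1$. Then
$$
U_1=1-\sigma^2h_0,\qquad h_d=qh_{d-1}(1-\rho U_d),\qquad U_{d+1}=U_d-\kappa h_d. \tag{B7}
$$
Let $h,h'$ be solutions for $\rho\le\rho'$, and suppose that $h_0'\le h_0$. Induction in (B7) gives $U_d'\ge U_d$ and $h_d'\le h_d$ for all $d$. The common normalization then forces $h'=h$.

Taking $\rho'=\rho$ proves uniqueness, and hence the convergence of $h^{(t)}$.

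Next, $h_0>0$, since otherwise all terms would vanish. It follows that $U_1<1$, so $h_1>0$ and $U_1>0$. If $\rho'>\rho$, the equality $h'=h$ therefore contradicts the equation for $d=1$. Thus $h_0'>h_0$. ∎

For trial averages, (A7), (A2) and (B5) give $H_{de}(C_y)-H_{de}(\Sigma_t)\to0$ in probability. Lemmas B2 and B3, with $n=t$, then give
$$
M_d\to\frac{bh_d^{(t)}}{1+bh_d^{(t)}}\qquad(d<t). \tag{B8}
$$
The convergence also holds in mean, because $0\le M_d\le1$. The remaining $M_d$ are zero. Lemma B4 and dominated convergence in $d$ prove Theorem 1(a).

At $\rho=0$, Eq. (4) shows that $h_d=q^d/K$ solves (8). For $\rho>0$, Lemma B4 gives $h_0>1/K$. This proves Corollary 1. ∎

### 4. Proof of Theorem 1(b)

*Stability.* Assume (10) and choose $\chi\in(4g^2\omega,1)$. The event $\mathcal E=\{\omega\|J\|^2\le\chi\}$ is invariant under relabeling neurons, and its probability tends to one. We restrict all expectations to $\mathcal E$, which does not affect the proof of Lemma B2.

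For fixed $m,m'\in\mathbb R^N$, Jensen's inequality along the segment between them gives
$$
\mathbb E_\xi|\phi(m+\xi)-\phi(m'+\xi)|^2\le\omega|m-m'|^2.
$$
Consider two solutions with the same noise, each of which receives either $s(k)$ or no input at time $k$. Condition on $x(k)-\xi(k)$ and $x'(k)-\xi(k)$, which are independent of $\xi(k)$. This yields
$$
\langle|x(k+1)-x'(k+1)|^2\rangle\le\chi\langle|x(k)-x'(k)|^2\rangle+\iota\,\sigma_s^2|u|^2. \tag{B9}
$$
Here $\iota=1$ if exactly one solution receives $s(k+1)$, and $\iota=0$ otherwise. In the first step after an arbitrary initial state, (B9) holds with $\|J\|^2$ in place of $\chi$.

Solutions started from zero further and further in the past therefore form a Cauchy sequence in mean square, with geometrically decreasing increments. Their limit is a stationary function of the i.i.d. inputs and noise, so it is ergodic jointly with them. By (B9) and the Borel–Cantelli lemma, it attracts the solution from any fixed initial state exponentially fast, almost surely. Thus the time averages exist and equal stationary expectations.

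Let $x$ and $y$ be the driven and undriven stationary solutions, read at time $0$. We introduce two more solutions with the same noise:

* $y^{(t)}$ is undriven and starts from an independent $\mathcal N(0,KI)$ state at time $-t$;
* $x^{[n]}$ is driven and starts from $x^{[n]}(-n)=y(-n)$.

Summing the Cauchy increments and iterating (B9) gives, for $0\le k\le t$,
$$
\begin{gathered}
\langle|y(0)|^2\rangle\le cN,\qquad
\langle|y(-k)-y^{(t)}(-k)|^2\rangle\le cN\chi^{t-k},\\
\langle|x(0)-x^{[n]}(0)|^2\rangle\le c\,\sigma_s^2|u|^2\chi^n,
\end{gathered} \tag{B10}
$$
with $c$ independent of $t$, $k$ and $n$.

If instead $\phi(x)=x$ and $g<1$, we use the almost sure bound $\limsup_N\|J^k\|\le(k+1)g^k$ of Bai and Yin [20]. For a large fixed $k_0$, take $\mathcal E=\{\|J\|\le3g,\ \|J^{k_0}\|\le1/2\}$. On this event $\|J^k\|^2\le c\chi^k$ for all $k$, with some $\chi<1$. Stationarity and (B10) then follow by iterating the linear equation. The rest of the proof covers both cases.

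*Recent inputs.* Fix $n$. Since $\phi'$ is Lipschitz, (B10) shows that the response matrices of $y$ and $y^{(t)}$ satisfy
$$\mathbb E\|V_d-V_d^{(t)}\|_2\le c_n\chi^{t/2}\qquad(d<n\le t).$$
Apply Lemma A3 to $y^{(t)}$, and let $t\to\infty$ after $N\to\infty$. This proves (A6) for $y$.

Next, $\|vv^\top-ww^\top\|_{\rm tr}\le|v-w|(|v|+|w|)$. Together with permutation invariance, the Cauchy–Schwarz inequality and (B10), this gives
$$
\mathbb E\,L^{-1}\|P(C_y-C_{y^{(t)}})P^\top\|_{\rm tr}\le c\chi^{t/2}.
$$
We already know that $H_{de}(C_{y^{(t)}})\to\delta_{de}h_d^{(t)}$. By (B5) and Lemma B4, $H_{de}(C_y)\to\delta_{de}h_d$. Lemma B2 now gives, in probability,
$$
M_d(Px^{[n]}(0))\to M_d^\infty\qquad(d<n). \tag{B11}
$$

*Old inputs.* Put $Z=P(x(0)-x^{[n]}(0))$. Permutation invariance and (B10) give $\mathbb E|Z|^2\le cL\sigma_s^2\chi^n\le c\chi^n$. By Lemma B1,
$$
\mathbb E\sum_{d<n}|M_d-M_d(Px^{[n]}(0))|\le cn\chi^{n/2}.
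$$
For $d\ge n$, the variable $\zeta_d$ is independent of $x^{[n]}(0)$. The covariance lower bound and Bessel's inequality give
$$
\sum_{d\ge n}M_d\le\sigma^{-2}\sum_{d\ge n}|\langle\zeta_dZ\rangle|^2\le\sigma^{-2}\langle|Z|^2\rangle.
$$
Combining these bounds with (B11) and $M_d^\infty\le bq^d/\sigma^2$, we obtain
$$
\limsup_N\mathbb E(\Delta\,1_{\mathcal E})\le c\,(n\chi^{n/2}+q^n).
$$
Letting $n\to\infty$ completes the proof. ∎

## Appendix C: SUBLINEAR AND SUPERLINEAR GROWTH

We prove Theorem 2.

*Parts (a) and (b).* Equations (4) and (16) give
$$
r(\rho,0)=\frac{1+\lambda h_0}{1+\lambda/K}. \tag{C1}
$$
For $\rho>0$, the function $r(\rho,\beta)$ is continuous and strictly decreasing in $\beta$, and it tends to zero as $\beta\to\infty$. If $\lambda=0$, its initial value is one. If $\lambda>0$, its initial value exceeds one, because $h_0>1/K$. Both assertions follow.

*Part (c).* By (B7) and Lemma B4,
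$$
h_d=h_0q^d\prod_{j=1}^d(1-\rho U_j),\qquad 0\le U_j\le cq^j.
$$
Thus $h_d=h_0q^d(1+O(\rho))$, uniformly in $d$. Equation (4) gives $\kappa q/(1-q)=K-\sigma^2$. The normalization then yields
$$
h_0=\frac1K+O(\rho),\qquad U_j=\frac{K-\sigma^2}{K}\,q^{j-1}(1+O(\rho)).
$$
Substituting back into the product gives, again uniformly in $d$,
$$
h_d=h_0q^d\Big(1-\rho\,\frac{K-\sigma^2}{K}\,\frac{1-q^d}{1-q}+O(\rho^2)\Big).
$$
Since $\sum_{d\ge1}q^d(1-q^d)=q/(1-q^2)$, the normalization now gives
$$
\frac1{h_0}=K-\rho\,\frac{(K-\sigma^2)^2}{K(1-q^2)}+O(\rho^2).
$$
With Eq. (16), this implies
$$
\sum_dh_d=\frac1{K(1-q)}+\frac{\rho\beta_c}{K^2(1-q^2)}+O(\rho^2),\qquad
\sum_dh_d^2=\frac1{K^2(1-q^2)}+O(\rho).
$$
Expanding Eq. (14) in $\rho$ gives Eq. (15). For fixed $\beta\ne\beta_c$ and small $\rho$, the sign of $r-1$ is that of $\beta_c-\beta$. Hence $\beta_*(\rho)\to\beta_c$.

*Part (d).* At $\rho=1$, Eq. (B7) gives $h_1=q\sigma^2h_0^2$, and $h_d\le q^{d-1}h_1$ for $d\ge1$. Since $K-\sigma^2\le g^2$ for $\tanh$,
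$$
1\le\sigma^2h_0+\frac{\kappa h_1}{1-q}\le\sigma^2h_0+g^2\sigma^2h_0^2.
$$
It follows that $\sigma h_0\ge1/(g+\sigma)$.

Equation (2) requires $g^2\langle\tanh^2\rangle_*/K\le1$, while this ratio tends to $g^2>1$ as $K\to0$. For $\sigma\le1$, the value $K$ therefore lies in a compact subinterval of $(0,\infty)$ that depends only on $g$. On this interval $\lambda$ is a continuous positive function of $K$. Equation (C1) now gives $r(1,0)\ge c_g/\sigma$. ∎
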